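# A Short Proof of the Global Linear Convergence of the Burke–Xu Non-Interior Path-Following Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burke and Xu showed that their non-interior path-following algorithm is globally linearly convergent on $P_0+R_0$ linear complementarity problems that satisfy the Fukushima–Luo–Pang non-degeneracy condition. We give a short, self-contained proof for the same algorithm under the same hypotheses, with smaller constants in the rate estimate. One determinant inequality bounds the inverse Jacobians on the relevant part of the neighborhood of the central path, and one algebraic identity controls the line search. Neither second derivatives nor limits of Jacobians are needed.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we consider the linear complementarity problem

**LCP$(q,M)$:** find $z=(x,y)\in\mathbb R^n\times\mathbb R^n$ with

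$$Mx-y+q=0,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1.1}$$

Its solution set is denoted by $S$. The non-interior methods of Chen and Harker [4] and Kanzow [11] approximate (1.1) by smooth equations. One of Kanzow's choices is $F_\mu(z)=0$, where

$$F_\mu(z)=\begin{bmatrix}Mx-y+q\\ \Psi_\mu(z)\end{bmatrix},\qquad \Psi_\mu(z)=\big(\psi_\mu(x_i,y_i)\big)_{i=1}^n,\qquad \psi_\mu(a,b)=a+b-\sqrt{a^2+b^2+2\mu}.$$

For $\mu\ge0$, squaring shows that $\psi_\mu(a,b)=0$ exactly when $a,b\ge0$ and $ab=\mu$. Thus $S$ is the zero set of $F_0$, and the zeros of $F_\mu$ for $\mu>0$ form the central path.

The algorithm of Burke and Xu [1] alternates damped Newton steps with reductions of $\mu$, while maintaining $\|\Psi_\mu(z)\|^2\le\beta\mu$. Their main theorem [1, Theorem 4.4] assumes that $M$ is $P_0+R_0$ and that the FLP condition holds (Definitions 2.2 and 4.1 below). It states that $\mu$ tends to zero at a global linear rate, expressed through a bound $L$ on the inverse Jacobians, and that the iterates are bounded and accumulate only at solutions.

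Much of the work in that proof is delegated. The line search rests on a uniform bound for the Hessian of $\psi_\mu^2$, for which the reader is referred to a computation of Geiger and Kanzow [9]. A Lipschitz estimate in $\mu$ is left as an exercise. The existence of $L$ is obtained by contradiction, passing to subsequences of points and of Jacobians. A non-singularity theorem of Kanzow [11, Theorem 3.5] is invoked if the limiting value of $\mu$ is positive, and one of Fukushima, Luo, and Pang [8, Proposition 3.2] if it is zero.

The later analyses known to us concern other algorithms; see, for example, [2, 5, 12]. In Hien and Chua's extension [10] of the method of Chen and Xiu [5], the argument uses a second-derivative bound of order $1/\mu$. The bound on the inverse Jacobians is an assumption there, for which sufficient conditions are supplied separately. Complexity estimates are available for related methods when $M$ is a $P$ matrix [3], and for symmetric cone programming [7]. The closest predecessor of our proof is therefore the one in [1].

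We retain the outline of the final induction in [1] and simplify what it rests on, in two ways.

1. We expand the determinant of the Jacobian in principal minors of $M$ and keep only the terms that the FLP condition makes positive. The weights of these terms sum to a product whose factors stay away from zero, even as $\mu\to0$. This replaces both non-singularity theorems and the limiting argument that joins them.
2. We write the first-order remainder of $\psi_\mu^2$ exactly, as a sum of two terms that can be bounded by inspection. This replaces the Hessian estimate and Taylor's theorem.

The expansion in principal minors is classical [6, Section 2.2], as is its use to show that a $P_0$ matrix plus a positive diagonal matrix is non-singular. The point here is that it also gives the uniform bound. None of the cited results is used in our proofs.

Section 2 contains the estimates for $\psi_\mu$ and the compactness of the neighborhood. Section 3 recalls the algorithm, Section 4 proves the convergence theorem, and Section 5 comments on the hypotheses.

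Vector norms are Euclidean and matrix norms are spectral. We write $F'_\mu(z)$ for the Jacobian with respect to $z$, and set

$$f_\mu(z):=\|\Psi_\mu(z)\|^2 .$$

For $H\subseteq\{1,\dots,n\}$, the corresponding principal submatrix of $M$ is $M_{HH}$. Empty products and empty determinants equal $1$.

## 2 A Neighborhood of the Central Path

Fix $\beta>0$ and $\mu_0>0$. We use the neighborhood of [1], but record $\mu$ as a coordinate and admit the value $\mu=0$:

$$\mathcal K:=\{(z,\mu)\;:\;Mx-y+q=0,\ \ f_\mu(z)\le\beta\mu,\ \ 0\le\mu\le\mu_0\}.$$

This set is closed, and

$$(z,0)\in\mathcal K\iff z\in S. \tag{2.1}$$

The first lemma collects the estimates that we need for the smoothing function.

**Lemma 2.1** *Let $w=(a,b)\in\mathbb R^2$ and $\mu>0$.*

1. *The gradient $(u,v)=\nabla\psi_\mu(w)$ satisfies $u>0$, $v>0$, $u+v\ge\frac12$, and $u^2+v^2\le6$.*
2. *For every $h\in\mathbb R^2$,*
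$$\psi_\mu^2(w+h)\le\psi_\mu^2(w)+2\psi_\mu(w)\nabla\psi_\mu(w)^Th+6\|h\|^2. \tag{2.2}$$
3. *For $0\le\nu\le\mu$,*
$$\psi_\nu^2(w)\le\psi_\mu^2(w)+\mu-\nu. \tag{2.3}$$

**Proof** For $\nu\ge0$ put $r_\nu=r_\nu(w):=\sqrt{\|w\|^2+2\nu}$. Since $|a+b|\le\sqrt2\,\|w\|$,

$$|a+b|\le\tfrac32r_\nu,\qquad\text{and so}\qquad -3r_\nu\le\psi_\nu(w)\le\tfrac12r_\nu. \tag{2.4}$$

Abbreviate $r=r_\mu(w)$, $\psi=\psi_\mu(w)$, and $\nabla\psi=\nabla\psi_\mu(w)$.

1\. The numbers $u=1-a/r$ and $v=1-b/r$ are positive because $r>\|w\|$. By (2.4),

$$u+v=2-\frac{a+b}r\ge\frac12,\qquad u^2+v^2=2-\frac{2(a+b)}r+\frac{\|w\|^2}{r^2}\le2+3+1.$$

2\. Let $t=r_\mu(w+h)-r$. Since $r_\mu(w)$ is the norm of $(a,b,\sqrt{2\mu})$, the triangle inequality gives $|t|\le\|h\|$. From $(r+t)^2=r^2+2w^Th+\|h\|^2$ we get $t=w^Th/r+(\|h\|^2-t^2)/(2r)$. The increment of $\psi_\mu$ is therefore

$$\delta:=\psi_\mu(w+h)-\psi=h_1+h_2-t=\nabla\psi^Th-\frac{\|h\|^2-t^2}{2r}.$$

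Substituting these two expressions into $(\psi+\delta)^2=\psi^2+2\psi\delta+\delta^2$ gives the identity

$$\psi_\mu^2(w+h)-\psi^2-2\psi\nabla\psi^Th=-\frac\psi r\big(\|h\|^2-t^2\big)+(h_1+h_2-t)^2 .$$

The first term on the right is at most $3(\|h\|^2-t^2)$ by (2.4). The second is at most $3(\|h\|^2+t^2)$ by the Cauchy–Schwarz inequality. These bounds add up to $6\|h\|^2$.

3\. We have $\psi_\nu(w)-\psi_\mu(w)=r_\mu-r_\nu\ge0$. Hence, by (2.4),

$$\psi_\nu^2(w)-\psi_\mu^2(w)=(r_\mu-r_\nu)\big(\psi_\nu(w)+\psi_\mu(w)\big)\le\tfrac12(r_\mu^2-r_\nu^2)=\mu-\nu.\qquad\square$$

The hypotheses on $M$ are the following.

**Definition 2.2** *We call $M$ a $P_0$ matrix if $\det M_{HH}\ge0$ for all $H$, and an $R_0$ matrix if the origin is the only solution of LCP$(0,M)$. A matrix with both properties is called $P_0+R_0$.*

The $R_0$ property yields boundedness by the usual homogeneity argument (compare [1, Proposition 2.4] and [13]).

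**Proposition 2.3** *If $M$ is an $R_0$ matrix, then $\mathcal K$ is compact.*

**Proof** The function $g(z)=\|Mx-y\|^2+f_0(z)$ is continuous and positively homogeneous of degree two. Its zeros solve LCP$(0,M)$, so its minimum $\kappa$ on the unit sphere is positive. For $(z,\mu)\in\mathcal K$, inequality (2.3) with $\nu=0$ gives

$$\kappa\|z\|^2\le g(z)\le\|q\|^2+f_\mu(z)+n\mu\le\|q\|^2+(\beta+n)\mu_0 .$$

Thus the closed set $\mathcal K$ is bounded. $\square$

## 3 The Algorithm

In our notation, the method of [1, Section 3] reads as follows.

**Step 0** (Initialization) Take $\sigma_1,\sigma_2,\alpha_1,\alpha_2\in(0,1)$, together with $\beta>0$, $\mu_0>0$, and $z^0$ such that $(z^0,\mu_0)\in\mathcal K$. Put $k=0$.

**Step 1** (Newton Direction) Find $d^k=(\Delta x^k,\Delta y^k)$ from

$$F'_{\mu_k}(z^k)\,d^k=-F_{\mu_k}(z^k). \tag{3.1}$$

**Step 2** (Line Search) Put $z^{k+1}=z^k+\lambda_kd^k$, where $\lambda_k$ is the first $\lambda$ in the list $1,\alpha_1,\alpha_1^2,\dots$ that passes the test

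$$f_{\mu_k}(z^k+\lambda d^k)\le(1-\sigma_1\lambda)f_{\mu_k}(z^k). \tag{3.2}$$

**Step 3** (Reduction of $\mu$) Put $\mu_{k+1}=(1-\sigma_2\gamma_k)\mu_k$, where $\gamma_k$ is the first $\gamma$ in the list $1,\alpha_2,\alpha_2^2,\dots$ that passes the test

$$f_{(1-\sigma_2\gamma)\mu_k}(z^{k+1})\le\beta(1-\sigma_2\gamma)\mu_k. \tag{3.3}$$

Increase $k$ by one and repeat from Step 1.

**Remarks** 1. In [1], the line search is skipped when $\Psi_{\mu_k}(z^k)=0$. The iterates satisfy the affine equation, so in that case $d^k=0$ and (3.2) holds with $\lambda=1$. The two descriptions produce the same sequence.

2\. Suppose that, in a search through $1,\alpha,\alpha^2,\dots$, every trial value not exceeding some $\tau>0$ passes the test. Then the search stops at a value of at least $\min\{1,\alpha\tau\}$. Indeed, either $1$ is accepted, or the last rejected value exceeds $\tau$.

## 4 Global Linear Convergence

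We first bound the inverse Jacobians. This is where the non-degeneracy condition, adapted in [1] from [8], is used.

**Definition 4.1** *Let $J$ be the set of indices $j$ such that $y_j=0$ for at least one $(x,y)\in S$. The FLP condition holds for LCP$(q,M)$ if $\det M_{HH}\ne0$ for every $H\subseteq J$.*

**Lemma 4.2** *Let $M$ be a $P_0$ matrix, let $J$ be any index set, and put $m=\min_{H\subseteq J}\det M_{HH}$. If $U=\operatorname{diag}(u)$ and $V=\operatorname{diag}(v)$ with $u,v\ge0$, then*

$$\det(U+VM)\ \ge\ m\prod_{i\in J}(u_i+v_i)\prod_{i\notin J}u_i. \tag{4.1}$$

**Proof** Row $i$ of $U+VM$ is $u_i$ times row $i$ of the identity plus $v_i$ times row $i$ of $M$. Since the determinant is linear in each row,

$$\det(U+VM)=\sum_{H\subseteq\{1,\dots,n\}}\det M_{HH}\prod_{i\in H}v_i\prod_{i\notin H}u_i\ \ge\ m\sum_{H\subseteq J}\ \prod_{i\in H}v_i\prod_{i\notin H}u_i,$$

where the discarded terms are non-negative. The last expression is the right-hand side of (4.1), multiplied out. $\square$

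**Proposition 4.3** *Let $M$ be $P_0+R_0$ and let the FLP condition hold. Then there is a constant $L$ such that $F'_\mu(z)$ is invertible and*

$$\|F'_\mu(z)^{-1}\|\le L\qquad\text{for all }(z,\mu)\in\mathcal K\text{ with }\mu>0. \tag{4.2}$$

**Proof** For $\mu>0$, put $(u_i,v_i)=\nabla\psi_\mu(x_i,y_i)$, so that

$$F'_\mu(z)=\begin{bmatrix}M&-I\\U&V\end{bmatrix}.$$

Adding $V$ times the first block row to the second turns the latter into $[\,U+VM\ \ \ 0\,]$. By Lemma 4.2 and Part 1 of Lemma 2.1,

$$|\det F'_\mu(z)|=|\det(U+VM)|\ \ge\ \frac m{2^{|J|}}\prod_{i\notin J}\left(1-\frac{x_i}{\sqrt{x_i^2+y_i^2+2\mu}}\right). \tag{4.3}$$

Here $J$ is the set in Definition 4.1, and $m>0$ by the $P_0$ and FLP conditions.

If $i\notin J$, then $y_i$ and $\mu$ never vanish together on $\mathcal K$, by (2.1) and the definition of $J$. The right-hand side of (4.3) is therefore defined, continuous, and positive on all of $\mathcal K$, including the points with $\mu=0$. By Proposition 2.3, it is bounded away from zero there. The entries of $F'_\mu(z)$ are uniformly bounded by Part 1 of Lemma 2.1, so Cramer's rule gives (4.2). $\square$

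A single induction now shows that the algorithm is well defined and gives its rate of convergence.

**Theorem 4.4** *Let $M$ be $P_0+R_0$, let LCP$(q,M)$ satisfy the FLP condition, and let $L$ be any constant for which (4.2) holds. Then the algorithm of Section 3 is well defined, and its iterates $z^k=(x^k,y^k)$ and $\mu_k$ have the following properties.*

(i) *For every $k\ge0$,*
$$Mx^k-y^k+q=0,\qquad\|\Psi_{\mu_k}(z^k)\|^2\le\beta\mu_k,\qquad\mu_k=\mu_0\prod_{j<k}(1-\sigma_2\gamma_j).$$

(ii) *For every $k\ge0$,*
$$\gamma_k\ \ge\ \gamma_*:=\min\left\{1,\ \frac{\alpha_1\alpha_2\sigma_1\beta}{6\,\sigma_2(n+\beta)L^2}\right\}. \tag{4.4}$$
*Hence $\mu_{k+1}\le(1-\sigma_2\gamma_*)\mu_k$, and $\mu_k\to0$ at a global linear rate.*

(iii) *The sequence $\{z^k\}$ is bounded and converges to a solution of LCP$(q,M)$.*

**Proof** The last row of $F'_{\mu_0}(z^0)$ has norm at most $\sqrt6$ by Part 1 of Lemma 2.1. Its product with the last column of the inverse is $1$. Therefore $6L^2\ge1$, and $\eta:=\alpha_1\sigma_1/(6L^2)$ lies in $(0,1)$.

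(i) and (ii). Suppose that $(z^k,\mu_k)\in\mathcal K$ and $\mu_k>0$, as is the case for $k=0$. The first block of $F_{\mu_k}(z^k)$ is zero. By (4.2), the direction $d^k$ exists, is unique, and satisfies

$$\|d^k\|^2\le L^2f_{\mu_k}(z^k)\le L^2\beta\mu_k. \tag{4.5}$$

Written out, (3.1) says that $M\Delta x^k=\Delta y^k$, so the step preserves the affine equation, and that

$$\nabla\psi_{\mu_k}(x_i^k,y_i^k)^T(\Delta x_i^k,\Delta y_i^k)=-\psi_{\mu_k}(x_i^k,y_i^k),\qquad i=1,\dots,n.$$

Apply (2.2) with $h=\lambda(\Delta x^k_i,\Delta y^k_i)$, sum over $i$, and use (4.5):

$$f_{\mu_k}(z^k+\lambda d^k)\le(1-2\lambda+6L^2\lambda^2)\,f_{\mu_k}(z^k).$$

For $0<\lambda\le1/(6L^2)$, the factor on the right is at most $1-\lambda$, so (3.2) holds. By Remark 2 of Section 3, Step 2 stops with $\lambda_k\ge\alpha_1/(6L^2)$. Consequently $f_{\mu_k}(z^{k+1})\le(1-\eta)\beta\mu_k$.

For $0<\gamma\le1$, inequality (2.3) now gives

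$$f_{(1-\sigma_2\gamma)\mu_k}(z^{k+1})\le(1-\eta)\beta\mu_k+n\sigma_2\gamma\mu_k .$$

Thus (3.3) holds whenever $\sigma_2\gamma(n+\beta)\le\eta\beta$. By the same remark, Step 3 stops with

$$\gamma_k\ge\min\left\{1,\frac{\alpha_2\eta\beta}{\sigma_2(n+\beta)}\right\}=\gamma_*.$$

Finally, $0<\mu_{k+1}<\mu_k$, and (3.3) shows that $(z^{k+1},\mu_{k+1})\in\mathcal K$. This completes the induction. The product formula for $\mu_k$ follows from the update in Step 3.

(iii) Put $\rho=\sqrt{1-\sigma_2\gamma_*}<1$. By (4.5) and (ii),

$$\|z^{k+1}-z^k\|\le\|d^k\|\le L\sqrt{\beta\mu_0}\,\rho^k.$$

Hence $\{z^k\}$ is a Cauchy sequence, so it is bounded and has a limit $z^*$. Since $\mathcal K$ is closed, $(z^*,0)\in\mathcal K$, and $z^*\in S$ by (2.1). $\square$

**Remarks** 1. The theorem contains all of [1, Theorem 4.4]. The lower bound stated there is

$$\bar\gamma=\min\left\{1,\ \frac{\alpha_1\alpha_2\sigma_1\beta}{4(5+\sqrt2)\,\sigma_2\big((2+2\sqrt2)n+\beta\big)L^2}\right\}.$$

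The constant $L$ of [1, (4.1)] satisfies (4.2). Since $6<4(5+\sqrt2)$ and $1<2+2\sqrt2$, we have $\gamma_*\ge\bar\gamma$.

2\. The corresponding Part (iii) of [1] concerns accumulation points. Convergence of the whole sequence is a known consequence of geometrically decreasing steps; see [10, Theorem 3.8], which follows [5].

## 5 Concluding Remarks

Each hypothesis has one role in the proof. The $R_0$ property makes $\mathcal K$ compact. The $P_0$ property excludes cancellation in the expansion of the determinant. The FLP condition makes the retained minors positive. All three serve only to establish (4.2), after which the theorem follows from the scalar estimates of Lemma 2.1. In particular, neither the existence of the central path nor the solvability of LCP$(q,M)$ has to be known beforehand.

As in [1], the constant $L$ comes from compactness and depends on $M$, $q$, $\beta$, and $\mu_0$. The theorem therefore gives a linear rate for each problem, but not a polynomial complexity bound.
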